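# POOLED-DATA ACCURACY FROM SURVIVAL PREDICTIONS ALONE: MINIMAX RATES AND POSTERIOR RECOVERY FOR BALANCED TEACHERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Survival distillation replaces the records of an external cohort with the predictions of a teacher fitted to them. We determine how much this replacement costs. We consider teachers that attain the usual rate for their size and are *balanced*: in the source cohort, observed and expected event counts nearly agree on subgroups and periods defined by the student. Maximum-likelihood networks built from additive blocks are balanced at most sizes, provided they approximate the source hazard. For bounded hazards, a common population, and a correctly specified relative-risk student, the minimax $L^1$ risk has order

$$\min\Big\{\sqrt{k/n},\ \sqrt{k/N}+D/N+k/n\Big\}.$$

Here $n\le N$ are the target and source sample sizes, and $k\le D$ are the entropies of the student and teacher classes. Thus withholding the records costs at most the squares of the teacher's rate and the target-only rate. We also obtain the exact rate under population shift. Finally, for a fixed analytic student on a compact parameter set, including a nonidentifiable neural network, we show that the Bayesian distillation posterior with weight $N/n$ merges with the pooled-data posterior in total variation. This requires a common population, correct specification, a stronger balance condition, and $D\ll\min(n,\sqrt N)$ up to logarithms.

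## 1 INTRODUCTION

A small clinical cohort can rarely support a flexible survival model. A registry may have enough patients but be able to release only predictions. Anonymous (2026) proposes BayCSD for this situation. It multiplies the continuous-time target likelihood by a factor that penalizes disagreement with the teacher over observed follow-up.

One of that paper's experiments asks how close this procedure comes to a fit that pools the raw records. Much of the gap closes, and on kidney-transplant data the student also outperforms its teacher. The accompanying theory cannot explain this, because it holds the teacher fixed and assumes a locally identifiable student. Accounting for the teacher's training uncertainty is left as future work.

Existing minimax theory suggests that little can be gained. If all that is known about a teacher is the size of its error, no student improves in order on the better of the teacher and the target-only estimator (Zhou, 2026). But the error of a trained teacher has structure. Likelihood training makes observed and expected event counts nearly agree in every direction in which the model can cheaply move. Averages of the teacher's predictions can therefore be much more accurate than the predictions themselves.

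We make three contributions, all for bounded hazards and conditionally independent censoring. First, we give a distillation rule for arbitrary relative-risk classes in which a balanced teacher's error enters only at second order. We verify balance for block-additive maximum-likelihood networks at most sizes. Second, we prove a matching lower bound, in the worst case over student classes, which gives the minimax rate up to constants with or without population shift. Third, for a fixed, correctly specified analytic student and a moderately sized teacher with stronger balance, we show that BayCSD recovers the whole pooled posterior. We also show that its Kullback–Leibler (KL) criterion does not attain our rate uniformly over student classes, whatever the borrowing weight.

## 2 RELATED WORK

**External predictions in survival analysis.** KL-based integration was developed for grouped times and risk sets (Wang et al., 2025; Deng et al., 2026) and extended to continuous-time posteriors by Anonymous (2026). Jeon et al. (2026) prove a Bernstein–von Mises theorem for a KL-based prior with exact external predictions. They handle sampling error through a working model that uses externally supplied variances. Our posterior result needs only the predictions and the source sample size.

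**Students that improve on their teachers.** Zhou (2026) and Li & Zhang (2026) give minimax rates for regression assisted by a black box. Medvedev et al. (2025) prove a quadratic improvement in linear random-feature models. They also prove a quadratic limit for shrinkage-type students of population-optimal linear-feature teachers. Dang et al. (2026) study prediction-only distillation in linear and logistic regression. Dao et al. (2021) obtain second-order dependence on the teacher by correcting the loss with true labels, so their leading term is governed by the student's labeled sample. Our leading term is governed by the unavailable source sample, both model classes may be nonlinear, and the lower bound covers every estimator.

**Ideas used in the proofs.** The accuracy of averages of a slowly converging fit is the plug-in property of sieve estimators (Shen, 1997; Bickel & Ritov, 2003). Balance is a censored-data version of multiaccuracy (Hébert-Johnson et al., 2018; Kim et al., 2022). Our argument that it holds at most sizes adapts that of Błasiok et al. (2024). The estimator is of the minimum-distance type of Yatracos (1985), with new test functions that a relative-risk teacher can represent. The use of Noetherian rings in nonidentifiable models follows Watanabe (2009).

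## 3 DISTILLATION FROM A BALANCED TEACHER

### 3.1 Continuous-time source and target models

A record is $(X,Y,\Delta)$, where $Y=\min(T,C)$, $\Delta=\mathbb I\{T\le C\}$, $C\le1$, and $T$ and $C$ are independent given $X$. The target cohort has $n$ i.i.d. records with hazard $h_0(t\mid x)$ and survival function $S_0$. An independent source cohort has $N\ge n$ i.i.d. records with hazard $\tilde h_0$. Tildes mark source quantities. The target *design measure* is $\Gamma(dt,dx)=P(C\ge t\mid x)\,dt\,P_X(dx)$.

**Assumption 1.** For a fixed $B\ge4$, all true, student, and teacher hazards lie in $[1/B,B]$. In both populations $P(C=1\mid X)\ge1/B$. The ratio $w=d\Gamma/d\tilde\Gamma$ lies in $[1/B,B]$.

Assumption 1 is in force throughout. Write $\|\cdot\|_q$ for the $L^q(dt\times P_X)$ norm on $[0,1]\times\mathcal X$. Our loss is $\|h-h_0\|_1$. It bounds the patient-averaged absolute error of survival probabilities and of restricted mean survival time. Hazard shift and design shift are measured by

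$$\zeta=\|h_0-\tilde h_0\|_1,\qquad \chi=\|w-1\|_{L^2(\tilde\Gamma)}.$$

For a function $v(t,x)$, define the event and exposure averages

$$\nu_n(v)=\frac1n\sum_{i=1}^n\Delta_i v(Y_i,X_i),\qquad \mu_n(v)=\frac1n\sum_{i=1}^n\int_0^{Y_i}v(t,X_i)\,dt .$$

Then $\mu:=\mathbb E\mu_n=S_0\Gamma$ and $\mathbb E\nu_n(v)=\mu(h_0v)$. The source versions are $\tilde\nu_N$, $\tilde\mu_N$, and $\tilde\mu$. The measures $\mu$, $\tilde\mu$, $\Gamma$, $\tilde\Gamma$, and $dt\times P_X$ are equivalent up to constants depending on $B$.

The teacher $h^e$ is a possibly randomized function of the source records. **The student sees only the target records and the curves $h^e(\cdot\mid X_i)$, $i\le n$.** It does not know the teacher's architecture or training rule. For a piecewise-exponential (PWE) teacher, survival probabilities at the teacher's cutpoints determine these curves.

### 3.2 Distillation by matching expected event counts

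Let $\mathcal S$ be any finite set of relative-risk hazards $\exp\{a(t)+f(x)\}$, with $\log|\mathcal S|\le k$ and $1\le k\le n$. A continuous family is handled by taking a net.

For $s,s'\in\mathcal S$, write $\log(s/s')=\alpha(t)+\phi(x)$, allocating the constant so that zero is a median of $\alpha$ on $[0,1]$. Let $\psi(z)=\max\{-1,\min(1,nz)\}$. The *witnesses* of the pair are $\psi\{\alpha(t)\}$ and $\psi\{\phi(x)\}$. The first contrasts two periods, and the second contrasts two patient subgroups. Let $\mathcal U$ be the set of all witnesses, so that $|\mathcal U|\le2e^{2k}$. Define

$$[v]_n=\max_{u\in\mathcal U}|\mu_n(vu)|,\qquad \hat s\in\arg\min_{s\in\mathcal S}\,[h^e-s]_n. \tag{1}$$

This rule matches the numbers of events that teacher and student expect over observed target follow-up. It has no borrowing weight.

To guard against a poor teacher, let $\hat s_0$ minimize the target-only criterion $\max_{u\in\mathcal U}|\nu_n(u)-\mu_n(su)|$ over $\mathcal S$. Put $\tau_n=C_1\sqrt{(k+\log n)/n}$ for a large constant $C_1(B)$. Set $\hat s_{\rm safe}=\hat s$ if $[\hat s-\hat s_0]_n\le\tau_n$, and $\hat s_{\rm safe}=\hat s_0$ otherwise.

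### 3.3 Balanced teachers

A class has *size* at most $D\ge1$ if it can be covered by $e^D$ sup-norm balls of radius $1/N$. A teacher has size at most $D$ if it takes values in such a class. Its *error* $\varepsilon$, *training residual* $r$, and *imbalance* $\rho$ are

$$\varepsilon^2=\mathbb E\|h^e-\tilde h_0\|_2^2,\qquad r(u)=\tilde\nu_N(u)-\tilde\mu_N(h^eu),\qquad \rho=\mathbb E\max_{u\in\mathcal U}|r(u)| .$$

Thus $Nr(u)$ is a weighted observed-minus-expected event count in the teacher's own training data. Fix a sufficiently large constant $A$. A teacher of size at most $D$ is **balanced** if

$$\varepsilon^2\le AD/N,\qquad \rho\le A\big(\sqrt{k/N}+D/N\big). \tag{2}$$

Constants in $\lesssim$ and $\asymp$ depend only on $A$ and $B$ unless stated otherwise.

**Proposition 1 (Likelihood training produces balance).** *Let $\mathcal G_M\subset\dots\subset\mathcal G_{2M}$ be hazard classes of size at most $D$. Suppose some $h^*\in\mathcal G_M$ has $\|h^*-\tilde h_0\|_2^2\le D/N$. Suppose also that $he^{cu}\in\mathcal G_{m+1}$ whenever $m<2M$, $h\in\mathcal G_m$, $u\in\mathcal U$, and $|c|\le1/M$. Let $\hat h_m$ maximize the source likelihood over $\mathcal G_m$, with error $\varepsilon_m$ and imbalance $\rho_m$. Then, with constants depending only on $B$,*

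$$\varepsilon_m^2\lesssim\frac DN\ \text{ for every }m,\qquad \frac1M\sum_{m=M}^{2M-1}\rho_m\lesssim\sqrt{\frac D{MN}}+\frac DN .$$

For example, let the student have a PWE baseline and a fixed-depth ReLU risk network, with $W\le N$ parameters, bounded covariates, and weights polynomially bounded in $N$. Parameter counting gives a $1/N$-net with $k\asymp W\log N$. Define a *block* as two copies of the student network followed by two ReLU units. A block can represent $c\psi(\phi)$, and the baseline absorbs $c\psi(\alpha)$. Let $\mathcal G_m$ use a sum of $m$ blocks as its log risk, subject to $\|\log h\|_\infty\le\log B-2+m/M$. We may then take $D\asymp Mk$. If the approximation condition holds, Markov's inequality shows that the maximum-likelihood teacher is balanced for at least 90% of the sizes $m\in[M,2M)$.

### 3.4 Statistical properties of prediction-only access

Proofs are in Appendices A and B.

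**Theorem 1 (Teacher error enters at second order).** *For every teacher of size at most $D$,*

$$\mathbb E\|\hat s-h_0\|_1\lesssim\min_{s\in\mathcal S}\|s-h_0\|_1+\zeta+\sqrt{\frac kN}+\rho+\varepsilon(\varepsilon+\chi)+\frac DN+\frac kn. \tag{3}$$

*If $h_0\in\mathcal S$, then $\hat s_{\rm safe}$ also satisfies (3). Its risk is moreover $\lesssim\sqrt{(k+\log n)/n}$ for every teacher.*

In (3), neither the teacher nor the truth needs to have proportional hazards. The teacher's own $L^1$ error can be of order $\varepsilon$, while for $\chi=0$ only $\varepsilon^2$ appears in the bound.

For the converse, define

$$\mathfrak R_{\rm pred}=\sup_{\mathcal S}\ \inf_{\hat h}\ \sup\ \mathbb E\|\hat h-h_0\|_1 .$$

The outer supremum is over covariate spaces and student classes with $\log|\mathcal S|\le k$. The infimum is over all estimators with the access described in Section 3.1. The inner supremum is over balanced teachers of size at most $D$ and over populations with $h_0\in\mathcal S$ and shifts at most $\zeta$ and $\chi$. Define $\mathfrak R_{\rm pool}$ in the same way for estimators that also see the source records.

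**Theorem 2 (Minimax rates).** *For $1\le k\le n\le N$, $k\le D\le N$, and $\zeta,\chi\in[0,1]$,*

$$\mathfrak R_{\rm pool}\asymp\min\Big\{\sqrt{\frac kn},\ \sqrt{\frac kN}+\zeta\Big\},$$

$$\mathfrak R_{\rm pred}\asymp\min\Big\{\sqrt{\frac kn},\ \sqrt{\frac kN}+\zeta+\frac DN+\chi\sqrt{\frac DN}+\frac kn\Big\}. \tag{4}$$

*The lower bound remains valid if teachers must satisfy $\rho\le A\sqrt{k/N}$.*

When $k\ge\log n$, the single estimator $\hat s_{\rm safe}$ attains (4) without knowing $N$, $D$, $\zeta$, or $\chi$.

The term $D/N$ arises because a teacher of size $D$ can treat about $D$ training patients differently from comparable new patients. Its counts then balance in the source cohort but not in the population. Up to a logarithm, this happens even under exact likelihood maximization.

**Proposition 2 (The size penalty persists for exact maximum likelihood).** *Let $N\to\infty$, with $n=o(N)$ and $\sqrt N\log N\ll D\le N$. There are two constant hazards and a family of teacher classes of size at most $D$ with the following property. Suppose the populations coincide, the truth is one of the two hazards, and the teacher is the maximum-likelihood estimator in an undisclosed class from the family. Then $r(1)=0$ with probability tending to one, yet every estimator has worst-case risk $\gtrsim\min\{n^{-1/2},D/(N\log N)\}$.*

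### 3.5 Recovery of the pooled posterior

Consider a student $\{h_\vartheta:\vartheta\in\Theta\}$ with prior $\pi_0$, target likelihood $L_n$, and source likelihood $\tilde L_N$. Let $d_{\rm I}(a,b)=a\log(a/b)-a+b$. The fine-partition BayCSD posterior (Anonymous, 2026, Proposition 2) and the pooled posterior are

$$\Pi_\eta(d\vartheta)\propto L_n(\vartheta)\,e^{-n\eta\,\mu_n\{d_{\rm I}(h^e,h_\vartheta)\}}\pi_0(d\vartheta),\qquad \Pi_{\rm pool}(d\vartheta)\propto L_n(\vartheta)\tilde L_N(\vartheta)\pi_0(d\vartheta).$$

Write $u_\vartheta=\log(h_\vartheta/h_0)$ and $\kappa_\vartheta=\|u_\vartheta\|_2+N^{-1/2}$.

**Theorem 3 (Posterior recovery without identifiability).** *Let the source and target share one fixed population, and let $N\to\infty$. Assume the following.*

1. *$\Theta\subset\mathbb R^d$ is fixed and compact. The maps $\vartheta\mapsto\log h_\vartheta(t\mid x)$ extend holomorphically to a common complex neighborhood of $\Theta$, with a common bound.*
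2. *$h_0=h_{\vartheta_0}$, and $\pi_0\{\|\vartheta-\vartheta_0\|\le z\}\ge cz^d$ for some $c>0$ and all small $z$.*
3. *The teacher has size at most $D$, where $D\ge\log N$ and $D\log^2N=o\{\min(n,\sqrt N)\}$. Moreover $\varepsilon^2=O(D/N)$ and*
$$\sup_{\vartheta\in\Theta}|r(u_\vartheta)|/\kappa_\vartheta=o_P\{(N\log N)^{-1/2}\}. \tag{5}$$

*Then $\|\Pi_{N/n}-\Pi_{\rm pool}\|_{\rm TV}\to0$ in probability.*

Condition 1 covers the SiLU–PWE students of BayCSD when covariates and parameters are bounded. The pooled posterior need not be asymptotically Gaussian. When it does satisfy the Bernstein–von Mises theorem, so does $\Pi_{N/n}$. Credible intervals for smooth functionals with nonzero gradient then have nominal asymptotic coverage over repeated draws of *both* cohorts. In that case the weight $N/n$ accounts for teacher-training uncertainty with no covariance correction.

Condition (5) asks for more than Proposition 1 provides. It can be secured by a skip connection. Suppose the teacher has unpenalized log-rates on the student's baseline partition and an unpenalized linear term in some features. At any point that is stationary in these coefficients, $r$ vanishes on the span of the features and the baseline indicators. For a linear student, the features $x$ therefore give $r(u_\vartheta)=0$. For a SiLU student on a fixed box, polynomials of degree $\lceil\log^2N\rceil$ suffice. They approximate the uniformly analytic risk functions within $o(N^{-2})$, and $|r(v)|\le(1+B)\|v\|_\infty$.

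The constants in Theorem 3 depend on the student. The next result shows that the KL criterion cannot replace (1) uniformly over student classes.

**Proposition 3 (No borrowing weight attains the uniform rate).** *Let $k$ be an integer, $n/k\to\infty$, and $N\ge n^2$. There are a class $\mathcal S$, a common population with $h_0\in\mathcal S$, and a balanced teacher for which $\mathbb E\|\hat s-h_0\|_1\lesssim k/n$. For the same instance and the uniform prior, the mean hazard $\bar h_\eta$ under $\Pi_\eta$ satisfies*

$$\mathbb E\inf_{\eta\ge0}\|\bar h_\eta-h_0\|_1\gtrsim\sqrt{k/n}.$$

## 4 CONSEQUENCES FOR TRANSFER STUDIES

We apply Theorem 2 to the two real-data designs of Anonymous (2026), taking $n=o(N)$.

**Within-population recovery.** When $\zeta=\chi=0$, prediction-only access has the pooled minimax rate exactly when

$$D\lesssim\sqrt{kN}\qquad\text{and}\qquad n\gtrsim\sqrt{kN}.$$

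For example, take $k=N^{1/5}$ and $D=n=N^{3/5}$. The teacher's rate and the target-only rate are both $N^{-1/5}$. The distilled rate is $N^{-2/5}$, the same as with the raw records.

**Population shift.** Hazard shift affects raw records and predictions equally. A bounded shift in covariates or censoring leaves the raw-record rate unchanged, but it adds $\chi\sqrt{D/N}$ for predictions. For $\zeta=0$, pooled recovery therefore also requires $\chi\lesssim\sqrt{k/D}$. A benchmark that splits one cohort at random can thus overstate what predictions deliver between populations, even when their hazards agree.

## 5 DISCUSSION

A teacher's prediction error does not by itself determine its value for distillation. For a balanced teacher from the target population, the square of that error is what matters, and no estimator can do better in the worst case.

The constants depend on hazard bounds and are not uniform as events become arbitrarily rare. The guarantees require $D<N$, and we give no efficient algorithm for (1). Proposition 1 concerns global maximizers at most sizes, so it does not cover every architecture or training method. Theorem 3 uses the fine-partition criterion and the weight $N/n$. It makes no claim about weights selected by WAIC.

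## A AUXILIARY RESULTS

The concentration inequalities named below are in Boucheron et al. (2013).

### A.1 Periods and subgroups separate relative-risk hazards

The usual test function $\operatorname{sign}(s-s')$ is not additive in time and covariates, so a relative-risk teacher cannot move in that direction. The two witnesses replace it, whatever the censoring law.

**Lemma 1.** *For $s,s'\in\mathcal S$, $\ \|s-s'\|_1\lesssim\max_{u\in\mathcal U}|\mu\{(s-s')u\}|+1/n$.*

*Proof.* By the mean value theorem, $(s-s')\,d\mu=g\,(\alpha+\phi)\,dt\,dP_X$ for a function $g$ with $c_0\le g\le B$, where $c_0=e^{-B}/B^2$. Put $I_1=\mu\{(s-s')\psi(\alpha)\}$ and $I_2=\mu\{(s-s')\psi(\phi)\}$.

Since $\psi$ is odd and nondecreasing, $(\alpha+\phi)\{\psi(\alpha)+\psi(\phi)\}\ge0$ everywhere. Where $\alpha\phi\ge0$, this product is at least $\phi\psi(\phi)$. For each $x$, that happens on at least half of $[0,1]$, because zero is a median of $\alpha$. Using $z\psi(z)\ge\max(0,|z|-1/n)$, we obtain

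$$I_1+I_2\ge\tfrac12c_0(\|\phi\|_1-1/n),\qquad I_1\ge c_0(\|\alpha\|_1-1/n)-B\|\phi\|_1 .$$

The first inequality bounds $\|\phi\|_1$, and the second then bounds $\|\alpha\|_1$. Finally, $\|s-s'\|_1\le B(\|\alpha\|_1+\|\phi\|_1)$. ∎

### A.2 A deviation bound for a selected function

**Lemma 2.** *Let $P_m$ be the empirical law of $m$ independent draws from $P$. Suppose $|F_j|\le b$ and $PF_j^2\le\sigma_j^2$ for $j\le L$, and put $l=1+\log(2L)$. For any random index $J$,*

$$\mathbb E|(P_m-P)F_J|\le\sqrt{2l\,\mathbb E\sigma_J^2/m}+2bl/m.$$

*Proof.* Let $V$ be the smallest $z\ge0$ such that $|(P_m-P)F_j|\le\sigma_j\sqrt{2z/m}+2bz/m$ for all $j$. Bernstein's inequality gives $\Pr(V>z)\le2Le^{-z}$, so $\mathbb EV\le l$. Now apply Cauchy–Schwarz. ∎

We mostly use $F=\int_0^Yv\,dt$, for which $PF^2\le\mu(v^2)$.

### A.3 Norm equivalence in analytic families

**Lemma 3.** *Under conditions 1 and 2 of Theorem 3, there is $\Lambda<\infty$ with $\operatorname{ess\,sup}|u_\vartheta|\le\Lambda\|u_\vartheta\|_2$ for all $\vartheta\in\Theta$.*

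*Proof.* For $\varphi\in L^1(dt\times P_X)$, the function $F_\varphi(\vartheta)=\int u_\vartheta\varphi\,dt\,dP_X$ is holomorphic near $\Theta$. Fix $\vartheta_*\in\Theta$. The ring of holomorphic germs at $\vartheta_*$ is Noetherian (Gunning & Rossi, 1965, Chapter II). Hence finitely many $F_{\varphi_1},\dots,F_{\varphi_J}$ generate the same ideal as all the $F_\varphi$. It follows that the sets

$$K_l=\Big\{\varphi:\ |F_\varphi(\vartheta)|\le l\sum_j|F_{\varphi_j}(\vartheta)|\ \text{ for all }\vartheta\in\Theta\text{ with }\|\vartheta-\vartheta_*\|\le1/l\Big\},\qquad l\in\mathbb N,$$

cover $L^1$. They are closed, convex, and symmetric. By Baire's theorem, one of them contains a ball about zero. Taking the supremum over that ball gives a constant $K$ such that, near $\vartheta_*$,

$$\operatorname{ess\,sup}|u_\vartheta|\le K\sum_j|F_{\varphi_j}(\vartheta)| .$$

Choose bounded $\varphi_j'$ with $\|\varphi_j-\varphi_j'\|_1\le1/(2KJ)$. Substituting and absorbing the remainder gives

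$$\operatorname{ess\,sup}|u_\vartheta|\le2K\sum_j\|\varphi'_j\|_2\,\|u_\vartheta\|_2 .$$

Compactness of $\Theta$ completes the proof. ∎

## B STATISTICAL PROPERTIES AND PROOFS

### B.1 Proof of Proposition 1

**Accuracy.** Let $\ell(h)=\tilde\nu_N\{\log(h/\tilde h_0)\}-\tilde\mu_N(h-\tilde h_0)$. Its mean is $-\tilde\mu\{d_{\rm I}(\tilde h_0,h)\}$, and $\tilde\mu\{d_{\rm I}(\tilde h_0,h)\}\asymp\|h-\tilde h_0\|_2^2$. Its summands are bounded, are Lipschitz in $h$ for the sup norm, and have second moment $\lesssim\|h-\tilde h_0\|_2^2$. Apply Lemma 2 to a $1/N$-net of $\mathcal G_{2M}$ to obtain

$$-CD/N\le\mathbb E\ell(h^*)\le\mathbb E\ell(\hat h_m)\le-c\varepsilon_m^2+C\big(\varepsilon_m\sqrt{D/N}+D/N\big).$$

Therefore $\varepsilon_m^2\lesssim D/N$ and $|\mathbb E\ell(\hat h_m)|\lesssim D/N$.

**Balance.** The gains $\gamma_m=\ell(\hat h_{m+1})-\ell(\hat h_m)$ are nonnegative and telescope, so $\sum_m\mathbb E\gamma_m\lesssim D/N$. Let $r_m$ be the training residual of $\hat h_m$, and let $0<c\le1/M$. Since $e^z-1-z\le z^2$ on $[-1,1]$,

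$$\gamma_m\ge\ell(\hat h_me^{\pm cu})-\ell(\hat h_m)\ge\pm c\,r_m(u)-Bc^2\qquad\text{for all }u\in\mathcal U.$$

Hence $M^{-1}\sum_m\rho_m\lesssim D/(MNc)+c$. Take $c=\min\{\sqrt{D/(MN)},1/M\}$. ∎

### B.2 Proof of Theorem 1

**From counts to risk.** Fix $s^*\in\mathcal S$, and let $\check s$ be any $\mathcal S$-valued estimator. Put $R=\mathbb E\|\check s-s^*\|_1$. Apply Lemma 1, and then Lemma 2 over pairs $(s,u)$ with $\sigma^2=B\|s-s^*\|_1$. This gives $R\lesssim\mathbb E[\check s-s^*]_n+\sqrt{Rk/n}+k/n$, so

$$\mathbb E\|\check s-s^*\|_1\lesssim\mathbb E[\check s-s^*]_n+k/n. \tag{6}$$

Take $s^*$ closest to $h_0$, and put $\xi=h^e-\tilde h_0$. By the definition of $\hat s$,

$$[\hat s-s^*]_n\le2[h^e-s^*]_n\le2[\xi]_n+2\mu_n|\tilde h_0-s^*|.$$

The last term has mean at most $2\zeta+2\|s^*-h_0\|_1$. It remains to bound $\mathbb E[\xi]_n$.

**Decomposition of the teacher's error.** For each $u\in\mathcal U$,

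$$\mu_n(\xi u)=(\mu_n-\mu)(\xi u)+(\mu-\tilde\mu)(\xi u)+(\tilde\mu-\tilde\mu_N)(\xi u)+\{\tilde\nu_N(u)-\tilde\mu_N(\tilde h_0u)\}-r(u).$$

We bound the expected maximum over $u$ of the absolute value of each term.

1. The teacher is independent of the target cohort. Lemma 2, applied conditionally on the teacher, gives $\lesssim\varepsilon\sqrt{k/n}+k/n\lesssim\varepsilon^2+k/n$.
2. We have $\mu-\tilde\mu=(S_0-\tilde S_0)\Gamma+(w-1)\tilde S_0\tilde\Gamma$ and $|S_0-\tilde S_0|\le\int_0^1|h_0-\tilde h_0|\,dt$. Cauchy–Schwarz gives $\lesssim\zeta+\chi\varepsilon$.
3. Replace $h^e$ by its nearest net point, at cost $2/N$. Lemma 2 over the at most $2e^{D+2k}$ pairs of net points and witnesses gives $\lesssim\varepsilon\sqrt{(D+k)/N}+(D+k)/N\lesssim\varepsilon^2+(D+k)/N$.
4. This is an average of bounded, centered, independent variables. Lemma 2 gives $\lesssim\sqrt{k/N}$.
5. This term contributes $\rho$.

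Combining these bounds with (6) proves (3).

**The safeguarded rule.** Let $h_0\in\mathcal S$. Then

$$[\hat s_0-h_0]_n\le2\max_{u\in\mathcal U}|\nu_n(u)-\mu_n(h_0u)|. \tag{7}$$

By Hoeffding's inequality, the right side is at most $\tau_n/2$ with probability at least $1-1/n$. On that event, acceptance of $\hat s$ implies $[\hat s-h_0]_n\le3\tau_n/2$. Rejection implies $[\hat s-h_0]_n>\tau_n/2\ge[\hat s_0-h_0]_n$. In either case,

$$[\hat s_{\rm safe}-h_0]_n\le\min\{3\tau_n/2,\ [\hat s-h_0]_n\}.$$

The complementary event contributes $O(1/n)$. Now apply (6). ∎

### B.3 Proof of Theorem 2

**Upper bounds.** By (6), (7), and Lemma 2, $\hat s_0$ has risk $\lesssim\sqrt{k/n}$. Apply the same rule to the source records, with slope $N$ in $\psi$. The analogue of (7) then has mean $\lesssim\sqrt{k/N}+\zeta$, and the source and target norms are equivalent. This gives the bound on $\mathfrak R_{\rm pool}$. Theorem 1 and (2) give the bound on $\mathfrak R_{\rm pred}$.

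**Common setup for the lower bounds.** Let $q=\lfloor k\rfloor$ and $C\equiv1$. Take $q$ disjoint strata of target mass $p$ each. For $\omega\in\{0,1\}^q$, give stratum $j$ the constant target hazard $1+\delta\omega_j$, where $\delta\le1$. These $2^q$ hazards form $\mathcal S$.

Suppose that changing one coordinate of $\omega$ moves the law of the observed data by at most $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009, Chapter 2) then gives worst-case risk at least $qp\delta/4$. One record contributes KL divergence at most $p\,d_{\rm I}(1,1+\delta)\le p\delta^2/2$. By Pinsker's inequality:

> (∗) If $p=1/q$, $\delta\le\sqrt{q/n}$, and the law of $h^e$ does not depend on $\omega$, then the worst-case risk is at least $\delta/4$.

Every witness is constant within strata and zero outside them. Hence $\rho\le\sum_j\mathbb E|r_j|$, where $r_j$ is the training residual of the indicator of stratum $j$. To obtain $\rho\le A\sqrt{k/N}$, it suffices to show, with a numerical constant, that

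$$|\mathbb Er_j|\le(qN)^{-1/2},\qquad\operatorname{Var}r_j\lesssim(qN)^{-1}. \tag{8}$$

For a deterministic teacher the variance bound is immediate, because each record makes a bounded contribution that is nonzero with probability at most $1/q$. In constructions (a)–(d) below, $p=1/q$.

**(a) Source noise.** Take equal populations, $h^e\equiv1$, and $\delta=\sqrt{q/(2N)}$. Then $\varepsilon^2\le D/N$ and $|\mathbb Er_j|\le\delta/q$. Even all $n+N$ records have KL divergence at most $1/2$ between neighbors. Both minimax risks are therefore $\gtrsim\sqrt{k/N}$.

**(b) Hazard shift.** Take equal designs, $\tilde h_0=h^e\equiv1$, and $\delta=\min(\zeta,\sqrt{q/n})$. The source carries no information about $\omega$, so both risks are $\gtrsim\delta$.

**(c) Design shift.** Split each stratum into two atoms, labeled $\pm$, of equal target mass. Put

$$b=\tfrac12\sqrt{D/N},\qquad c=\tfrac12\min\{\chi,\ \sqrt{q/n}\,/b\},\qquad\delta=bc .$$

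Let $h^e=1\pm b$ on the two atoms. Let $\tilde h_0=h_0$, and give the atoms of stratum $j$ source masses $(1\pm c\omega_j)/(2q)$. The squared design shift is at most $c^2/(1-c^2)\le\chi^2$, and $\varepsilon^2\le(b+\delta)^2\le D/N$.

The source average of $h^e$ in stratum $j$ is $1+bc\omega_j$, which is the true hazard there. Follow-up has the same law on both atoms, so $\mathbb Er_j=0$. By (∗), the risk is $\gtrsim\min\{\chi\sqrt{D/N},\sqrt{k/n}\}$.

**(d) Teacher size.** Take equal populations and $m=\lfloor\min(D,N\sqrt{q/n})/q\rfloor\ge1$. Each stratum consists of $m$ pairs of atoms, each atom of mass $1/(4N)$, and one atom carrying the remaining mass. The teacher equals $1$ on that remaining atom. In each pair it assigns $3/2$ to one atom and $1/2$ to the other. It thus has $2^{mq}\le e^D$ possible values.

If $\omega_j=0$, fair coins orient the pairs in stratum $j$. If $\omega_j=1$, the value $3/2$ goes to the atom with more total source follow-up, with ties broken by coins. Swapping the atoms of any pair preserves the source law. Hence $h^e$ is uniform on its $2^{mq}$ values for every $\omega$.

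We now choose $\delta$ to balance the counts. If $\omega_j=0$, then $r_j$ has mean zero given the coins. If $\omega_j=1$, let $E_{l\pm}$ be the source follow-up totals in pair $l$. Then

$$Nr_j=\sum_{i\text{ in stratum }j}(\tilde\Delta_i-\tilde Y_i)-\frac12\sum_{l=1}^m|E_{l+}-E_{l-}| .$$

Let $y(\delta)$ be the mean follow-up under hazard $1+\delta$, and let $g(\delta)=\mathbb E|E_{l+}-E_{l-}|/y(\delta)$. A pair contains $1/2$ record on average, so $g\le1/2$. It contains exactly one record with probability $\frac12(1-\frac1{2N})^{N-1}\ge\frac14$, so $g\ge1/4$. Therefore

$$\mathbb E(Nr_j)=y(\delta)\{N\delta/q-mg(\delta)/2\}$$

vanishes, by continuity, at some $\delta\in[mq/(8N),\,mq/(4N)]$. This $\delta$ is at most $\sqrt{q/n}$.

Replacing one source record changes $Nr_j$ by a bounded amount, and only if the old or new record lies in stratum $j$. The Efron–Stein inequality, applied given the coins, yields (8). Also $\varepsilon^2\le mq/(4N)+2\delta^2\le D/N$. By (∗), the risk is $\gtrsim\min\{D/N,\sqrt{k/n}\}$.

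**(e) Unqueried patients.** Take equal populations in which each stratum is an atom of mass $p=1/(2n)$. Let $\delta=1$, with hazard $1$ outside the strata, and let $h^e=h_0$. Then $\varepsilon=0$ and (8) holds. A given stratum is absent from the target cohort with probability at least $1/2$. On that event, the law of the observed data does not depend on its coordinate of $\omega$. The risk is therefore at least $q/(8n)$.

The largest of the bounds in (a)–(e) has the order stated in (4). Constructions (a) and (b) give the lower bound on $\mathfrak R_{\rm pool}$. ∎

### B.4 Proof of Proposition 2

Let $X$ be uniform on $N^3$ atoms, and let $C\equiv1$. Put $m=\lfloor\min\{D/(5\log N),N/\sqrt n\}\rfloor$, so that $\sqrt N\ll m\ll N$. The two hazards are $1$ and $1+\delta$, with $\delta=m/(8N)$. For $v\in(0,1/2]$, define

$$\mathcal G_v=\{\lambda(1-v\mathbb I_{\mathcal A}):\ \lambda\in[1/2,2],\ |\mathcal A|=m\}.$$

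Its size is at most $3m\log N+\log(2N)\le D$.

Let $O$ and $E$ be the total source events and follow-up. With probability tending to one, the source covariates are distinct, at least $m$ patients are event-free at time $1$, and $O\ge N/2$. Placing a patient in $\mathcal A$ changes the log likelihood by $\Delta\log(1-v)+\lambda vY\le\lambda v$, with equality exactly for event-free patients. The maximizer therefore fills $\mathcal A$ with such patients, and

$$1/\hat\lambda=(E-mv)/O .$$

This value is interior with probability tending to one, in which case $r(1)=0$. Also with probability tending to one, no target covariate lies in $\mathcal A$, so the student sees only $\hat\lambda$ and the target records.

Draw $v$ uniformly from $(0,1/2]$. Given the source records, $1/\hat\lambda$ is uniform on an interval of length between $m/(2N)$ and $m/N$. Its right endpoint is $E/O=1/h_0+O_P(N^{-1/2})$. Under either hazard, with probability tending to one, this interval contains

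$$[\,1-7m/(16N),\ 1-3m/(16N)\,].$$

The two laws of $\hat\lambda$ thus share mass at least $1/4-o(1)$. The two laws of the independent target cohort share mass at least $1/2$, since $n\delta^2\le1$. The joint laws share mass at least $1/8-o(1)$, and the two-point bound gives risk $\gtrsim\delta$. ∎

### B.5 Proof of Theorem 3

Constants here may depend on the student, prior, and population.

**The density ratio.** Let $\mathcal L(\vartheta)$ be the pooled log-likelihood ratio against $\vartheta_0$. Put $\xi=h^e-h_0$ and $v_\vartheta=h_0(e^{u_\vartheta}-1-u_\vartheta)$. Up to an additive constant, the teacher's log factor at $\eta=N/n$ is $N\mu_n\{h^eu_\vartheta-(h_\vartheta-h_0)\}$. The source log-likelihood ratio is

$$Nr(u_\vartheta)+N\tilde\mu_N\{h^eu_\vartheta-(h_\vartheta-h_0)\}.$$

Hence $\Pi_{\rm pool}\propto e^{\mathcal L}\pi_0$ and $\Pi_{N/n}\propto e^{\mathcal L+\Psi}\pi_0$, where

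$$\Psi(\vartheta)=-Nr(u_\vartheta)+N(\mu_n-\tilde\mu_N)(\xi u_\vartheta-v_\vartheta).$$

**A uniform bound.** By Cauchy's estimates, $\vartheta\mapsto u_\vartheta$ is Lipschitz in the sup norm. There is therefore a net of $N^{O(1)}$ parameters that approximates every $u_\vartheta$ within $N^{-2}$. Passing to this net changes $\mathcal L$ and $\Psi$ by $O(1/N)$, and changes $\kappa_\vartheta$ by at most a factor of two. By Lemma 3, $u_\vartheta/\kappa_\vartheta$ and $v_\vartheta/\kappa_\vartheta^2$ are essentially bounded, uniformly in $\vartheta$. With maxima taken over the net,

$$\begin{aligned}
\max|(\tilde\mu_N-\mu)(\xi u_\vartheta)|/\kappa_\vartheta&=O_P(D/N),\\
\max|(\mu_n-\mu)(\xi u_\vartheta)|/\kappa_\vartheta&=O_P\big(\sqrt{D\log N/(nN)}\big),\\
\max|(\mu_n-\tilde\mu_N)(v_\vartheta)|/\kappa_\vartheta^2&=O_P\big(\sqrt{\log N/n}\big).
\end{aligned}$$

The first line follows as in item 3 of Appendix B.2, using $D\ge\log N$. For the second, condition on the teacher and symmetrize. Every empirical second moment is at most $\Lambda^2\mu_n(\xi^2)$, so the sub-Gaussian maximal inequality bounds the conditional expectation by $C\|\xi\|_2\sqrt{\log N/n}$. The third line follows from Hoeffding's inequality.

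Together with condition 3, these bounds give, for all $\vartheta$,

$$|\Psi(\vartheta)|\le a_N\sqrt N\kappa_\vartheta+b_NN\kappa_\vartheta^2+O(1/N),\qquad a_N\sqrt{\log N}+b_N\log N=o_P(1). \tag{9}$$

**Localization.** The summands of $-\mathcal L$ are bounded, with mean $\asymp\|u_\vartheta\|_2^2$ and variance $\lesssim\|u_\vartheta\|_2^2$. Bernstein's inequality on the net shows that, with probability tending to one,

$$-C(N\kappa_\vartheta^2+\log N)\le\mathcal L(\vartheta)\le-cN\kappa_\vartheta^2+C\log N\qquad\text{for all }\vartheta .$$

Since $\sqrt N\kappa_\vartheta\ge1$, (9) gives the same bounds for $\mathcal L+\Psi$, with different constants. Integrating over $\|\vartheta-\vartheta_0\|\le N^{-1/2}$ shows that both normalizing constants are at least $N^{-C'}$. For a large fixed $K$, both posteriors therefore put mass at most $1/N$ outside $\{N\kappa_\vartheta^2\le K\log N\}$. On that set, $\sup|\Psi|=o_P(1)$ by (9). The total variation distance thus tends to zero in probability. ∎

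### B.6 Proof of Proposition 3

Let $h_0\equiv1$ and $C\equiv1$. Take $k$ strata of mass $1/k$, each containing two atoms, labeled $\pm$, of mass $1/n$. The teacher is $1\pm1/2$ on these atoms and $1$ elsewhere. Put $\beta=\frac18\sqrt{k/n}$. In each stratum the student chooses between the constant $1$ and an alternative that equals $3/2$ on the $+$ atom and $1+\beta$ on the rest of the stratum.

Eventually $n\log(1+\beta)\ge1$, so every witness is constant within strata. Each $r_j$ has mean zero, so (8) holds. Also $\varepsilon^2=k/(2n)$. The teacher is therefore balanced with $D=Nk/n$, and Theorem 1 gives risk $\lesssim k/n$.

Fix a stratum. Let $O$ and $E$ be its target events and follow-up outside the two atoms. Consider the event on which:

- exactly one target patient lies on the $+$ atom, and that patient has an event in $[0.5,0.7]$;
- no target patient lies on the $-$ atom;
- $O\ge E$ and $E\le2n/k$.

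The first two conditions have probability bounded away from zero. Given them, the third has probability tending to $1/2$ by the central limit theorem, since $O-E$ is a sum of bounded, centered, independent terms with variance tending to infinity.

On this event, the log-likelihood ratio in favor of the alternative is at least

$$\log(3/2)-0.35-E\beta^2/2\ge0.055-1/64>0.$$

The alternative also lowers the summed teacher discrepancy, by at least

$$\tfrac12d_{\rm I}(3/2,1)-E\beta^2/2\ge0.054-1/64>0.$$

The posterior factorizes over strata. It therefore gives the alternative probability at least $1/2$, simultaneously for all $\eta\ge0$, so $\bar h_\eta-1\ge\beta/2$ throughout the stratum. Summing over strata and taking expectations gives $\mathbb E\inf_\eta\|\bar h_\eta-h_0\|_1\gtrsim\beta$. ∎
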